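# CONVERGENCE OF DISCRETE CONTROLS AND EXACT CONTROLLABILITY TO $C^1$ TARGETS FOR CONVEX HAMILTON–JACOBI EQUATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the periodic equations $y_t=a(x)F(x,Dy)$ and $y_t=F(x,Dy)+a(x)$ in any dimension, with the time independent coefficient $a$ as control. Here $F$ is $C^2$ and coercive with $F_{pp}>0$; in the first equation it is also positive and Lipschitz in $p$. The initial state is Lipschitz, and the target is $C^1$ and, for the first equation, nowhere below the initial state. We use an upwind scheme with one control value per node and minimize the final misfit under sufficiently wide box constraints, without regularization. We prove that the minimum is zero on every mesh. Every sequence of minimizers has a strongly convergent subsequence, and the limit control has a unique viscosity solution, which attains the target exactly. For $C^{1,1}$ targets a discrete minimizer, inserted into the differential equation, misses the target by $O(h^{1/3})$ in the maximum norm. If speeds of either sign are allowed, every periodic Lipschitz graph can be moved to every periodic $C^1$ graph in any prescribed time.

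**Key words.** exact controllability, Hamilton–Jacobi equation, monotone scheme, discontinuous coefficient, error estimate

**AMS subject classifications.** 49J20, 49L25, 49M25, 65M15, 93B05

## 1. Introduction

This paper deals with the computation of a medium in which a front acquires a given shape at a given time. The model example is a graph whose normal velocity depends only on the horizontal position,

$$y_t=a(x)\sqrt{1+|Dy|^2},\qquad y(\cdot,0)=y_0. \tag{1.1}$$

Motivated by etching, Deckelnick, Elliott, and Styles [9] proposed to approach a target $y_T$ by minimizing

$$\mathcal J(a)=\frac12\int|y_a(x,T)-y_T(x)|^2\,dx,\qquad \alpha\le a\le\beta. \tag{1.2}$$

For one space dimension and $y_0=0$ they proved approximate controllability in $(H^1)'$. They also proved subsequential convergence of discrete minimizers when $a$ is piecewise constant on a fixed partition. Compactness of the controls comes in [9] either from a finite-dimensional control space or from a gradient penalty.

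We ask what happens when both devices are removed, so that the control is resolved as finely as the state. There are reasons to expect failure. The box constraints give only weak compactness, and the state is not weakly continuous in $a$. In Example 5.5 the misfit is $O(h)$, yet the controls oscillate and their weak limit misses the target. Even for the linear wave equation, exact controls of a convergent scheme can diverge [18].

We show that discrete minimizers nevertheless converge to exact controls. We treat, in any dimension, the periodic equations

$$y_t=a(x)F(x,Dy)\qquad\text{and}\qquad y_t=F(x,Dy)+a(x). \tag{1.3}$$

The function $F$ is $C^2$ and coercive with $F_{pp}>0$, and in the first equation it is positive and Lipschitz in $p$. This covers (1.1) and all Tonelli Hamiltonians on the torus controlled by a potential. The initial state is an arbitrary Lipschitz function. The target is an arbitrary $C^1$ function, subject to $y_T\ge y_0$ in the first equation. The schemes are of upwind type and include that of [9]. Under a CFL condition and explicit mesh independent conditions on $\alpha,\beta$ we obtain the following.

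- The scheme is exactly controllable, uniformly in the mesh (Theorem 3.3).
- If a discrete minimizer is used in the differential equation, the error at time $T$ tends to zero uniformly. It is $O(h^{1/3})$ for $C^{1,1}$ targets (Theorem 5.2).
- Along subsequences, discrete minimizers converge pointwise outside countably many Lipschitz hypersurfaces. The limit control has a unique viscosity solution, and this solution equals $y_T$ at time $T$ (Theorem 5.3).

The convergence statements hold for all discrete controls with misfit $o(h)$ in the maximum norm, and this threshold is sharp. For the differential equation, the restriction $y_T\ge y_0$ disappears when the speed may change sign (Corollary 5.4). The nonlinearity is essential: for $y_t=y_x+a(x)$ with period one and $T=1$, only the states $y_0+\text{const}$ can be reached.

The proof rests on the fact that an exact control has some regularity for free. The equation at time $T$ expresses $a$ through $Dy_T$ and $y_t(\cdot,T)$, a familiar step in parabolic problems with final data [14]. We show that the discrete state is semiconvex in time, with a constant that does not depend on the regularity of $a$. From this we deduce that $a$ is almost monotone along cones whose axes are determined by the data. One-sided continuity along cones is the *hypothesis* under which Deckelnick and Elliott [7, 8] proved uniqueness and error bounds for discontinuous speeds. Here an estimate of that kind is a *consequence* of reaching the target.

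Reachable sets for Hamilton–Jacobi equations have been described in [4, 5, 11] when the control is the initial state. In [13] a piecewise constant flux coefficient is identified from observations over a time interval. Apart from [9], these are the closest published results known to us. They do not address exact control by a stationary coefficient or its approximation.

Several of our tools have precedents. The use of Brouwer's theorem follows the degree argument in [9]. Lemma 3.2 is an estimate of Bénilan–Crandall type [2], and Lemma 4.2 is a temporal counterpart of discrete one-sided Lipschitz bounds [3]. Difference schemes are interpreted as random walks in [10, 16]. The error analysis combines the doubling of variables in [6] with the shifted penalization of [17, 7].

Section 2 describes the equations and the schemes. Discrete controllability is proved in section 3 and the cone estimate in section 4. Section 5 contains the convergence results and two examples which delimit them.

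## 2. Formulation

**2.1. Mathematical setting.** All data, controls, and solutions are $\mathbb Z^d$-periodic in $x\in\mathbb R^d$. Let $F\in C^2(\mathbb R^d\times\mathbb R^d)$ satisfy

$$F\ge1,\qquad F_{pp}\ \text{is positive definite},\qquad \min_xF(x,p)\to\infty\ \text{ as }|p|\to\infty. \tag{2.1}$$

The first condition is a normalization, achieved by rescaling or shifting $a$. We fix $T>0$, a Lipschitz function $y_0$, and $g\in C^1$. The state equation is

$$y_t=H(x,Dy,a(x))\ \text{ in }\mathbb R^d\times(0,T],\qquad y(\cdot,0)=y_0, \tag{2.2}$$

in one of the following two cases.

**(H1)** $H(x,p,a)=aF(x,p)$, where $F_p$ is bounded. The target is $y_T=\max(g,y_0)$.

**(H2)** $H(x,p,a)=F(x,p)+a$. The target is $y_T=g$.

Thus (H1) includes every $C^1$ target with $y_T\ge y_0$. We write $\gamma=y_T-y_0$ and let $L\ge1$ be a Lipschitz constant for $y_0$ and $g$, hence also for $y_T$. We fix a nondecreasing concave function $\omega$ on $[0,\infty)$ with

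$$|Dg(x)-Dg(z)|\le\omega(|x-z|),\qquad \omega(s)\ge s,\qquad \omega(0+)=0.$$

Concavity gives $\omega(ks)\le(1+k)\omega(s)$ for $k\ge0$. If $g\in C^{1,1}$, we take $\omega$ linear.

For a bounded function $a$ let $a^*$ and $a_*$ be its upper and lower semicontinuous envelopes. We use Ishii's notion of solution [15], as does [9].

**DEFINITION 2.1.** *A continuous periodic function $y$ on $\mathbb R^d\times[0,T]$ is a subsolution for the control $a$ if $y(\cdot,0)\le y_0$ and*

$$\varphi_t\le H(x,D\varphi,a^*(x))$$

*at every local maximum point of $y-\varphi$ in $\mathbb R^d\times(0,T]$, for every smooth $\varphi$. Supersolutions are defined with minima, $a_*$, and the opposite inequalities. A viscosity solution is both a subsolution and a supersolution.*

**2.2. Discretization of the state equation.** Let $1/h\in\mathbb N$, $\tau=T/N$, and $t_n=n\tau$. The nodes are the points of $h\mathbb Z^d$. With $e_{-k}=-e_k$ and $k=\pm1,\dots,\pm d$ we put

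$$D_hV(x)=\Big(\frac{V(x+he_k)-V(x)}h\Big)_k\in\mathbb R^{2d},\qquad \hat p=(p\cdot e_k)_k\quad\text{for }p\in\mathbb R^d.$$

The numerical Hamiltonian $\mathcal F:\mathbb R^d\times\mathbb R^{2d}\to[1,\infty)$ is periodic in $x$ and has the following properties, uniformly in $x$.

**(F1)** $\mathcal F(x,\hat p)=F(x,p)$.

**(F2)** $\mathcal F(x,\cdot)$ is convex, nondecreasing in each component, and bounded on bounded sets. In case (H1) it is globally Lipschitz.

**(F3)** For every $M$ there are $R(M),\lambda(M)>0$ such that, on the convex set $\{P:\mathcal F(x,P)\le M\}$, we have $\max_kP_k\le R(M)$ and the function $e^{-\lambda(M)\mathcal F(x,\cdot)}$ is concave.

For (1.1), the scheme of [9] in one dimension and a standard upwind scheme in any dimension are given by

$$\mathcal F=\sqrt{1+(P_1^+)^2}+\sqrt{1+(P_{-1}^+)^2}-1,\qquad \mathcal F=\sqrt{1+|P^+|^2}, \tag{2.3}$$

where $P^+$ is the componentwise positive part. For general $F$ one may use the Godunov-type function

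$$\mathcal F(x,P)=\max_{\sigma\in\{-1,1\}^d}\ \min\{F(x,q):\ \sigma_iq_i\ge P_{\sigma_ii},\ i=1,\dots,d\}. \tag{2.4}$$

**LEMMA 2.2.** *The functions* (2.3) *and* (2.4) *satisfy* (F1)–(F3).

*Proof.* If a $C^2$ function $\Phi$ has positive definite Hessian, then on any compact set

$$D^2e^{-\lambda\Phi}=\lambda e^{-\lambda\Phi}(\lambda D\Phi\otimes D\Phi-D^2\Phi)\le0$$

for small $\lambda$. The functions (2.3) have the form $\Phi(P^+)$ with such a $\Phi$, which is coercive and nondecreasing on the positive orthant. Since $P\mapsto P^+$ is componentwise convex, the concavity in (F3) follows. Their other properties are immediate.

In (2.4), for fixed $\sigma$, convex combinations of feasible pairs $(P,q)$ are feasible. Hence each inner minimum inherits from $F$ both convexity and the concavity in (F3). Both properties are preserved by the maximum over $\sigma$. Monotonicity and local boundedness are clear. The bound on $P_k$ follows from coercivity, and the Lipschitz property in case (H1) follows by translating $q$. If $P=\hat p$, then $q=p$ is feasible for every $\sigma$. It is a minimizer when $\sigma_iF_{p_i}(x,p)\ge0$ for all $i$, which proves (F1). $\square$

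For a grid function $a$ let $\mathcal H(V)=a\,\mathcal F(\cdot,D_hV)$ in case (H1) and $\mathcal H(V)=\mathcal F(\cdot,D_hV)+a$ in case (H2). The discrete state $Y=Y_a$ is defined by

$$Y^0=y_0,\qquad Y^{n+1}=G(Y^n):=Y^n+\tau\mathcal H(Y^n). \tag{2.5}$$

We write $Z^n=\mathcal H(Y^n)=(Y^{n+1}-Y^n)/\tau$ for $0\le n\le N$.

**2.3. Discrete optimal control problem.** Let $\Lambda=\sup\{\mathcal F(x,P):x\in\mathbb R^d,\ |P|_\infty\le L+1\}$ and

$$\overline a=\frac\gamma T,\qquad \underline a=\frac{\gamma}{\Lambda^2T}\ \text{ in case (H1)},\qquad \underline a=\frac\gamma T-2\Lambda\ \text{ in case (H2)}.$$

We fix constants $\alpha<\beta$ such that

$$\alpha\le\min\underline a,\qquad \beta\ge\max\overline a,\qquad\text{and }\alpha\ge0\text{ in case (H1)}. \tag{2.6}$$

Let $\mathcal A_h$ be the set of periodic grid functions with values in $[\alpha,\beta]$. The discrete problem is

$$(\mathrm P_h)\qquad \text{minimize }\ \mathcal J_h(a)=\frac{h^d}2\sum_{x\in h\mathbb Z^d\cap[0,1)^d}|Y_a^N(x)-y_T(x)|^2\ \text{ over }a\in\mathcal A_h.$$

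Subgradients $\zeta$ of $\mathcal F(x,\cdot)$ have nonnegative components. We define constants $K,M,R,\kappa$ as follows.

- In case (H1), $K$ bounds $\sum_k\zeta_k$ for all subgradients, $M=\Lambda^3e^{K(2L+1)}$, $R=R(M)$, and $\kappa=1/(\beta K)$.
- In case (H2), $M=\Lambda+\beta-\alpha$ and $R=R(M)$. The constant $K$ bounds $\sum_k\zeta_k$ for subgradients at points with $|P|_\infty\le R+1$, and $\kappa=1/\max(K,M)$.

Throughout the paper we assume (2.1), (F1)–(F3), (2.6), and the CFL condition

$$\tau\le\kappa h. \tag{2.7}$$

For the first scheme in (2.3) this is the condition $\tau\le h/(2\beta)$ of [9]. The letter $C$ denotes constants depending only on $d,T,F,\mathcal F,L,\omega,\alpha,\beta$.

## 3. Exact controllability of the scheme

Let $a\in\mathcal A_h$. Put $\chi=a$ in case (H1) and $\chi=1$ in case (H2). For a grid function $U$, not necessarily periodic, choose a subgradient $\zeta(x)$ of $\mathcal F(x,\cdot)$ at $D_hU(x)$ and define

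$$\Pi_UV=V+\tau\chi\,\zeta\cdot D_hV.$$

By convexity,

$$G(V)\ge G(U)+\Pi_U(V-U). \tag{3.1}$$

The rows of $\Pi_U$ sum to one. By (2.7), the row belonging to $x$ is nonnegative always in case (H1), and whenever $|D_hU(x)|_\infty\le R+1$ in case (H2). In particular,

$$U\le V\ \text{ and }\ |D_hU(x)|_\infty\le R+1\quad\Longrightarrow\quad G(U)(x)\le G(V)(x). \tag{3.2}$$

We abbreviate $\Pi_n=\Pi_{Y^n}$. Applying (3.1) to $Y^n$ and $Y^{n+1}$ in both orders gives

$$\Pi_nZ^n\le Z^{n+1}\le\Pi_{n+1}Z^n. \tag{3.3}$$

Finally, $(D_hU(x))_k=-(D_hU(x+he_k))_{-k}$, so (F3) yields

$$\mathcal F(\cdot,D_hU)\le M\text{ at all nodes}\quad\Longrightarrow\quad|D_hU|_\infty\le R\text{ at all nodes}. \tag{3.4}$$

**LEMMA 3.1.** *For $a\in\mathcal A_h$ and $0\le n\le N$ the matrix $\Pi_n$ is stochastic. In case* (H2) *we also have $\mathcal F(\cdot,D_hY^n)\le M$.*

*Proof.* Only (H2) needs an argument. We prove by induction that $Z^n\le\Lambda+\beta$, which is clear for $n=0$. If it holds for $n$, then $\mathcal F(\cdot,D_hY^n)\le M$ and so $|D_hY^n|_\infty\le R$. Since $Z^n\ge\alpha$, we get $|D_hY^{n+1}|_\infty\le R+\kappa M\le R+1$. Hence $\Pi_{n+1}$ is stochastic, and (3.3) gives the bound for $n+1$. $\square$

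The next lemma bounds the final velocity from below by the distance travelled. It requires neither regularity of $a$ nor a positive lower bound for it.

**LEMMA 3.2.** *For $a\in\mathcal A_h$,*

$$Ta\le Y^N-y_0\le\begin{cases}\Lambda TZ^N&\text{in case (H1)},\\ T(Z^N+\Lambda)&\text{in case (H2)}.\end{cases}$$

*Proof.* The lower bound follows from $Z^n\ge a$. Let $U^n=Y^n-y_0$. From (3.1) with $U=Y^n$ and $V=y_0$ we obtain

$$U^{n+1}\le\Pi_nU^n+\tau\mathcal H(y_0).$$

In case (H1) we have $\mathcal H(y_0)\le\Lambda a\le\Lambda Z^{n+1}$. If $U^n\le\Lambda t_nZ^n$, then (3.3) gives

$$U^{n+1}\le\Lambda t_n\Pi_nZ^n+\tau\Lambda Z^{n+1}\le\Lambda t_{n+1}Z^{n+1}.$$

In case (H2) we have $\mathcal H(y_0)\le\Lambda+Z^{n+1}$, and the same induction gives $U^n\le t_n(Z^n+\Lambda)$. $\square$

**THEOREM 3.3.** *On every mesh there is $a\in\mathcal A_h$ with $Y_a^N=y_T$ at all nodes. Hence the minimizers of $(\mathrm P_h)$ are precisely the discrete exact controls in $\mathcal A_h$.*

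*Proof.* Consider the compact convex set of $a\in\mathcal A_h$ with $\underline a\le a\le\overline a$. By Brouwer's theorem the continuous map

$$a\mapsto\max\{\underline a,\ \min\{\overline a,\ a+y_T-Y_a^N\}\}$$

has a fixed point $a$ in this set.

If $Y^N(x)<y_T(x)$ at some node, then $a(x)=\overline a(x)$. Lemma 3.2 gives $Y^N(x)-y_0(x)\ge\gamma(x)$, a contradiction.

If $Y^N-y_T$ has a positive maximum at $x$, then $a(x)=\underline a(x)$. Moreover $D_hY^N(x)\le D_hy_T(x)$, so that $\mathcal F(x,D_hY^N(x))\le\Lambda$. By Lemma 3.2, $Y^N(x)-y_0(x)$ is at most $\Lambda^2T\underline a(x)$ in case (H1) and at most $T(\underline a(x)+2\Lambda)$ in case (H2). Both quantities equal $\gamma(x)$, which is again a contradiction. $\square$

## 4. Regularity of the discrete controls

From now on $h$ is so small that $\omega(h)\le1/2$. We call $a\in\mathcal A_h$ *accurate* if

$$|Y_a^N-y_T|\le h\,\omega(h)\quad\text{at all nodes}. \tag{4.1}$$

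By Theorem 3.3, every minimizer of $(\mathrm P_h)$ is accurate. Since $\omega$ may be enlarged, (4.1) also covers any sequence of controls with misfit $o(h)$.

In this section $a$ is accurate and $\gamma_h=Y^N-y_0$. Then $|\gamma_h-\gamma|\le h$ and $|D_hY^N|_\infty\le L+1$, so Lemma 3.2 yields

$$Ta\le\gamma_h\le\Lambda^2Ta\ \text{ in case (H1)},\qquad Ta\le\gamma_h\le T(a+2\Lambda)\ \text{ in case (H2)}. \tag{4.2}$$

**4.1. Estimates for the state.**

**LEMMA 4.1.** *For $0\le n\le N$ we have $\mathcal F(\cdot,D_hY^n)\le M$, $|D_hY^n|_\infty\le R$, and $|Z^n|\le C$.*

*Proof.* By (3.4) it suffices to prove the first bound, and by Lemma 3.1 we need only consider (H1). Since $|D_h\gamma_h|_\infty\le2L+1$ and $a\le\gamma_h/T$,

$$\Pi_n\gamma_h\le\big(1+\tau K(2L+1)/T\big)\gamma_h.$$

As $Z^0\le\Lambda\gamma_h/T$, we deduce from (3.3) and (4.2) that

$$Z^n\le\Lambda e^{K(2L+1)}\gamma_h/T\le Ma.$$

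This proves the claim where $a>0$. If $a(x)=0$, then $Y^n(x)=Y^N(x)$, while $Y^n\le Y^N$ everywhere. Hence $\mathcal F(x,D_hY^n(x))\le\mathcal F(x,D_hY^N(x))\le\Lambda\le M$. $\square$

**LEMMA 4.2.** *The quotients $W^n=(Z^n-Z^{n-1})/\tau$ satisfy $W^n\ge-C/t_n$ for $1\le n\le N$.*

*Proof.* Let $\mathcal F(x,P)$ and $\mathcal F(x,Q)$ be at most $M$, let $\zeta$ be a subgradient at $P$, and put $\Delta=\mathcal F(x,Q)-\mathcal F(x,P)$. Set $f(s)=\mathcal F(x,P+s(Q-P))$ and $\lambda=\lambda(M)$. Concavity of $e^{-\lambda f}$ gives $e^{-\lambda\Delta}\le1-\lambda f'(0+)$. Therefore

$$\zeta\cdot(Q-P)\le f'(0+)\le\frac{1-e^{-\lambda\Delta}}\lambda\le\Delta-\frac\lambda2e^{-\lambda M}\Delta^2.$$

This is a standard property of exponentially concave functions; cf. [12].

We use it with $P=D_hY^n$ and $Q=D_hY^{n+1}$, for which $\chi\Delta=\tau W^{n+1}$. Since $0\le\chi\le C$, the first inequality in (3.3) improves to

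$$Z^{n+1}\ge\Pi_nZ^n+c_0\tau^2(W^{n+1})^2$$

with $c_0>0$ independent of the mesh. Subtracting $Z^n\le\Pi_nZ^{n-1}$, we find

$$W^{n+1}\ge\Pi_nW^n+c_0\tau(W^{n+1})^2,\qquad 1\le n\le N-1. \tag{4.3}$$

By Lemma 4.1 there is a mesh independent $B\ge2/c_0$ with $W^1\ge-B/\tau$. Suppose that $W^n\ge-B/t_n$ but $W^{n+1}(x)<-B/t_{n+1}$ at some node. Then (4.3) gives

$$\frac{c_0\tau B^2}{t_{n+1}^2}<\frac B{t_n}-\frac B{t_{n+1}}\le\frac{2\tau B}{t_{n+1}^2},$$

contrary to the choice of $B$. The lemma follows by induction. $\square$

**4.2. The cone estimate.** Define the vector field

$$b(x)=\frac{\gamma(x)}TF_p(x,Dg(x))\ \text{ in case (H1)},\qquad b(x)=F_p(x,Dg(x))\ \text{ in case (H2)}.$$

It is bounded and has modulus of continuity $C\omega$. Let $E=Z^N$ and $\Pi=\Pi_N$, and let $v=\sum_k\zeta_ke_k$, where $\zeta$ is the subgradient used in $\Pi$.

**LEMMA 4.3.** *There is a grid function $\mu$ with $\Lambda^{-2}\le\mu\le1$ such that at all nodes*

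$$|E-H(\cdot,Dg,a)|\le C\omega(h),\qquad|\chi v-\mu b|\le C\sqrt{\omega(h)}.$$

*Proof.* In case (H2) take $\mu=1$. In case (H1), (4.2) allows us to write $a=\mu\gamma_h/T$ with $\mu$ in the stated range. If in that case $\gamma(x)\le2Lh$, then $a(x)$, $E(x)$, and $b(x)$ are $O(h)$ and both estimates hold.

In all other situations $y_T=g$ at $x$ and at its neighbours. With $p=Dg(x)$ and $P=D_hY^N(x)$, (4.1) gives $|P-\hat p|_\infty\le3\omega(h)$. This implies the first estimate. For $|q|\le1$ we also have

$$F(x,p+q)\ge\mathcal F(x,P)+\zeta\cdot(\hat p+\hat q-P)\ge F(x,p)+v\cdot q-C\omega(h).$$

Taylor's formula yields $(v-F_p(x,p))\cdot q\le C(|q|^2+\omega(h))$. Maximizing over $|q|=\sqrt{\omega(h)}$ gives $|v-F_p(x,p)|\le C\sqrt{\omega(h)}$. The second estimate follows, since $|\gamma_h-\gamma|\le h$. $\square$

We extend $a$ to $\mathbb R^d$ as a constant on each cell $x+[-h/2,h/2)^d$, and we put

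$$\varepsilon_h(r)=\omega(r)+\sqrt{h/r}+\sqrt{\omega(h)}.$$

The following estimate takes the place of a regularizing term in the functional.

**THEOREM 4.4.** *Every accurate control satisfies, for all $x,z\in\mathbb R^d$ and $r>0$,*

$$a(x)\le a(z)+C\Big(\frac{|z-x-rb(x)|}r+\varepsilon_h(r)\Big). \tag{4.4}$$

*Proof.* Since $a$ is bounded, (4.4) is trivial unless $h\le r\le T/(2+2\kappa)$. In this range we may move $x,z$ to the centres of their cells and round $r$ up to a multiple of $\tau$. The resulting error is at most $C(h/r+\omega(r))$. We may therefore assume that $x,z$ are nodes and $r=m\tau\le T/2$.

*Step 1. An averaged final velocity.* Let $\psi_k=Y^N-Y^{N-k}$ and $\psi=\psi_m$. By Lemma 4.1, $\psi$ is Lipschitz on the grid with constant $C$. For $1\le k\le m$, Lemma 4.2 gives

$$\psi_k-\psi_{k-1}=\tau Z^{N-k}\le\tau(E+Ck\tau). \tag{4.5}$$

Inequality (3.1) with $U=Y^N$ and $V=Y^{N-k}$ reads

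$$\Pi\psi_k\ge\psi_{k-1}+\tau E. \tag{4.6}$$

For $k=1$ these two relations imply $\Pi E\ge E-C\tau$. Iterating (4.6), we therefore obtain

$$\Pi^m\psi\ge\tau\sum_{k=0}^{m-1}\Pi^kE\ge rE-Cr^2. \tag{4.7}$$

Combining (4.5) and (4.6) for $k=m$, and summing (4.5) over $k$, we also get

$$\Pi\psi\ge\psi-C\tau r,\qquad\psi\le rE+Cr^2. \tag{4.8}$$

*Step 2. A stopped random walk.* Let $(X_k)$ be the Markov chain on $h\mathbb Z^d$ with transition matrix $\Pi$ and $X_0=x$. Define

$$S_k=\tau\sum_{i<k}\mu(X_i),\qquad\sigma=\min\{k:S_k\ge r\}.$$

The bounds on $\mu$ give $m\le\sigma\le\bar m:=\lceil\Lambda^2m\rceil$ and $|S_\sigma-r|\le\tau$. By (4.8), $\psi(X_k)+C\tau rk$ is a submartingale. Optional stopping and (4.7) yield

$$\mathbb E\,\psi(X_\sigma)\ge\mathbb E\,\psi(X_m)-Cr^2\ge rE(x)-Cr^2. \tag{4.9}$$

*Step 3. Location of the walk.* The chain jumps by $he_j$ with probability $\tau\chi\zeta_j/h$. Consequently

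$$X_k=x+\tau\sum_{i<k}(\chi v)(X_i)+\xi_k,$$

where $(\xi_k)$ is a martingale with $\mathbb E|\xi_k|^2\le Ch\tau k$. Moreover $\mathbb E|X_k-x|\le C\tau k$. For $k\le\bar m$, Jensen's inequality thus gives $\mathbb E|b(X_k)-b(x)|\le C\omega(r)$. By Lemma 4.3 and $\mathbb E|\xi_\sigma|^2\le\mathbb E|\xi_{\bar m}|^2$,

$$\mathbb E|X_\sigma-x-rb(x)|\le C\big(r\omega(r)+r\sqrt{\omega(h)}+\tau+\sqrt{hr}\big)\le Cr\,\varepsilon_h(r). \tag{4.10}$$

*Step 4. Conclusion.* From (4.8), the Lipschitz bound for $\psi$, and (4.9),

$$rE(z)\ge\psi(z)-Cr^2\ge rE(x)-C\,\mathbb E|X_\sigma-z|-Cr^2.$$

Together with (4.10) this proves (4.4) with $E$ in place of $a$. By Lemma 4.3, $a$ equals $E/F(\cdot,Dg)$ or $E-F(\cdot,Dg)$ up to an error $C\omega(h)$. The values of $F(\cdot,Dg)$ at $x$ and $z$ differ by at most

$$C\omega(|z-x|)\le C\omega(r)\Big(1+\frac{|z-x-rb(x)|}r\Big),$$

and (4.4) follows. $\square$

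## 5. Convergence and exact controllability

We now write $a_h$ for an accurate control and $Y_h$ for the multilinear interpolant of its state in space and time. By Lemma 4.1, $Y_h$ is Lipschitz with constant $C$. The closed ball of radius $\rho$ about $x$ is denoted by $B_\rho(x)$.

**5.1. Error estimate.**

**LEMMA 5.1.** *Let $h\le\rho\le r\le1$ and $\delta\ge0$. Let $c$ be a periodic function with values in $[\alpha,\beta]$ such that*

$$\inf_{B_\rho(x)}a_h-\delta\le c(x)\le\sup_{B_\rho(x)}a_h+\delta\qquad\text{for all }x. \tag{5.1}$$

*Put $\eta=\delta+\rho/r+h/\rho+\varepsilon_h(r)$. Then every supersolution $w$ for the control $c$ satisfies $w\ge Y_h-C\eta$, and every subsolution satisfies $w\le Y_h+C\eta$.*

*Proof.* Let $\tilde b$ be a mollification of $b$ at scale $r$, so that $|\tilde b-b|+r|D\tilde b|\le C\omega(r)$. Let $w$ be a supersolution. Testing with $\tilde y_0-Ct$, where $\tilde y_0$ runs through mollifications of $y_0$, shows that $w\ge y_0-Ct$.

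For $\theta>0$ we maximize

$$\Phi=Y^n(z)-w(x,t)-\frac{|z-x+r\tilde b(x)|^2+(t_n-t)^2}{2\rho}-\theta t$$

over nodes $z$, indices $0\le n\le N$, and $(x,t)\in\mathbb R^d\times[0,T]$. By periodicity the maximum is attained. At a maximum point put

$$p=\frac{z-x+r\tilde b(x)}\rho,\qquad s=\frac{t_n-t}\rho.$$

Comparing $z$ with its neighbours gives $|p|_\infty\le R+h/(2\rho)$, and hence $|z-x|\le Cr$. Comparing $t_n$ with the grid time nearest to $t$ gives $|t_n-t|\le C\rho$. These bounds do not depend on $\theta$.

Suppose that $n\ge1$ and $t>0$. Let $\phi$ denote the quadratic term in $\Phi$ as a function of the grid variables. Then

$$Y^{n-1}\le Y^n(z)+\phi(\cdot,t_{n-1})-\phi(z,t_n),$$

and the components of $D_h\phi(z,t_{n-1})$ are $\hat p_k+h/(2\rho)$. Applying $G$ at $z$ and using (3.2) and (F1), we find

$$s\le H(z,p,a_h(z))+Ch/\rho. \tag{5.2}$$

The supersolution property gives

$$s-\theta\ge H(x,p',c_*(x)),\qquad p'=(I-rD\tilde b(x))^{\mathsf T}p, \tag{5.3}$$

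where $|p'-p|\le C\omega(r)$. Every $x'\in B_{2\rho}(x)$ satisfies

$$|x'-z-rb(z)|\le C\rho+Cr\omega(r).$$

Theorem 4.4 and (5.1) therefore imply $a_h(z)\le c_*(x)+C\eta$. Since $H$ is locally Lipschitz and increasing in $a$, subtracting (5.3) from (5.2) gives $\theta\le C_1\eta$, with $C_1$ independent of $\theta$.

Choose $\theta=(C_1+1)\eta$. Then $n=0$ or $t=0$ at the maximum, so both $t_n$ and $t$ are at most $C\rho$. The bounds $Y^n\le y_0+Ct_n$ and $w\ge y_0-Ct$ now give $\max\Phi\le Cr$. For arbitrary $(x,t)$, evaluate $\Phi$ at the grid point nearest to $(x-r\tilde b(x),t)$. As $Y_h$ is Lipschitz, we obtain $Y_h(x,t)-w(x,t)\le Cr+\theta T\le C\eta$.

If $w$ is a subsolution, then $w\le y_0+Ct$, and we maximize

$$w(x,t)-Y^n(z)-\frac{|z-x-r\tilde b(x)|^2+(t_n-t)^2}{2\rho}-\theta t.$$

Put $p=(x+r\tilde b(x)-z)/\rho$ and $s=(t-t_n)/\rho$. The same bounds hold as before. In particular, the difference quotients of the quadratic term at $z$ are at most $R+1$ in modulus, so (3.2) applies. If $n\ge1$ and $t>0$, we get

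$$s\ge H(z,p,a_h(z))-Ch/\rho,\qquad s+\theta\le H\big(x,(I+rD\tilde b(x))^{\mathsf T}p,c^*(x)\big).$$

This time $|z-x'-rb(x')|\le C\rho+Cr\omega(r)$ for $x'\in B_{2\rho}(x)$, so Theorem 4.4 gives $c^*(x)\le a_h(z)+C\eta$. The proof concludes as above. $\square$

**THEOREM 5.2.** *Let $a_h$ be a minimizer of $(\mathrm P_h)$, or any accurate control. Let $c$ be periodic, with $c(x)$ between the infimum and the supremum of $a_h$ on $B_{h^{2/3}}(x)$ for every $x$. Then every viscosity solution $y_c$ of* (2.2) *with control $c$ satisfies*

$$\|y_c-Y_h\|_\infty+\|y_c(\cdot,T)-y_T\|_\infty\le C\big(\omega(h^{1/3})+\sqrt{\omega(h)}\big).$$

*If $g\in C^{1,1}$ and $\omega$ is taken linear, the right-hand side is at most $Ch^{1/3}$.*

*Proof.* Apply Lemma 5.1 with $r=h^{1/3}$, $\rho=h^{2/3}$, and $\delta=0$. By (4.1), $\|Y_h(\cdot,T)-y_T\|_\infty\le Ch$. $\square$

The theorem applies to $a_h$ itself and to its mollifications at any scale up to $h^{2/3}$.

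**5.2. Convergence of the controls.** We come to the main result.

**THEOREM 5.3.** *Assume* (2.1) *and either* (H1) *or* (H2), *with $y_0$ Lipschitz and $g\in C^1$. Let the discretization satisfy* (F1)–(F3), (2.6), *and* (2.7). *For a sequence $h\to0$ let $a_h$ be minimizers of $(\mathrm P_h)$, or any accurate controls. Then there are a subsequence and a function $a$ with $\underline a\le a\le\overline a$ such that the following hold.*

(a) *There is a set $\Sigma$, contained in countably many Lipschitz hypersurfaces (countable if $d=1$), such that $a$ is continuous and $a_h\to a$ at every point outside $\Sigma$. In particular $a_h\to a$ in $L^q((0,1)^d)$ for all $q<\infty$.*

(b) *Problem* (2.2) *with control $a$ has exactly one viscosity solution $y$. It is Lipschitz, $Y_h\to y$ uniformly, and*

$$y(\cdot,T)=y_T.$$

(c) *Let $0<\rho\le1$, and let $c$ be periodic with $c(x)$ between the infimum and the supremum of $a$ on $B_{\rho/2}(x)$ for every $x$. Then every viscosity solution with control $c$ differs from $y$ by at most $C\omega(\sqrt\rho)$.*

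*Proof.* Pass to a subsequence along which $Y_h$ converges uniformly to a Lipschitz function $y$. By (4.1), $y(\cdot,T)=y_T$. By a diagonal argument we may also assume that $\sup_Ba_h$ and $\inf_Ba_h$ converge for every open ball $B$ with rational centre and radius. With $B$ ranging over these balls, define

$$a^+(x)=\inf_{B\ni x}\ \lim_{h\to0}\ \sup_Ba_h,\qquad a^-(x)=\sup_{B\ni x}\ \lim_{h\to0}\ \inf_Ba_h.$$

Then $a^+$ is upper semicontinuous, $a^-$ is lower semicontinuous, and $\underline a\le a^-\le a^+\le\overline a$ by (4.2). Whenever $x_h\to x$,

$$a^-(x)\le\liminf a_h(x_h)\le\limsup a_h(x_h)\le a^+(x). \tag{5.4}$$

Passing to the limit in (4.4), we obtain for all $x,z$ and $r>0$

$$a^+(x)\le a^-(z)+C\Big(\frac{|z-x-rb(x)|}r+\omega(r)\Big). \tag{5.5}$$

Set $a=a^+$. Clearly $a^*=a^+$ and $a_*\ge a^-$. Taking $x=z-rb(z)$ in (5.5) and letting $r\to0$ shows that $a_*=a^-$.

*Proof of* (a). Let $\Sigma=\{a^-<a^+\}$. Outside $\Sigma$ the function $a$ is continuous, and $a_h\to a$ by (5.4). The set $\Sigma$ is the union of the sets $\Sigma'=\{a^-\le q,\ a^+\ge q'\}$ with rational $q<q'$. For each of them, (5.5) provides $\epsilon,r_0>0$ such that

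$$|z-x-rb(x)|\ge2\epsilon r\qquad\text{for }x,z\in\Sigma',\ 0\le r\le r_0.$$

Taking $z=x$ shows that $b\ne0$ on $\Sigma'$.

Fix $x_0\in\Sigma'$ and put $b_0=b(x_0)$. Let $x,z\in\Sigma'$ lie in a small ball about $x_0$, labelled so that $r:=(z-x)\cdot b_0/|b_0|^2\ge0$. If the ball is small enough, then $r\le r_0$ and $|b(x)-b_0|\le\epsilon$. Hence $|z-x-rb_0|\ge\epsilon r$. The vector on the left is the component of $z-x$ orthogonal to $b_0$. Thus near $x_0$ the set $\Sigma'$ lies in a Lipschitz graph over $b_0^\perp$. In particular $\Sigma$ is a null set, and convergence in $L^q$ follows by dominated convergence.

*Existence.* We follow the argument of [1]. Let $y-\varphi$ have a strict local maximum at $(x,t)$ with $t>0$. There are local grid maxima $(x_h,t_n)\to(x,t)$ of $Y_h-\varphi$. Since $y$ is $R$-Lipschitz in each space coordinate, $|D\varphi(x,t)|_\infty\le R$. For small $h$, (3.2) gives

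$$\frac{\varphi(x_h,t_n)-\varphi(x_h,t_{n-1})}\tau\le\mathcal H(\varphi(\cdot,t_{n-1}))(x_h).$$

By (F1) and (5.4), $\varphi_t\le H(x,D\varphi,a^+(x))$ at $(x,t)$. At a minimum we obtain in the same way the opposite inequality with $a^-$. Since $a^*=a^+$ and $a_*=a^-$, the function $y$ is a viscosity solution.

*Stability and uniqueness.* Let $c$ be as in (c), and let $\delta>0$. Cover the unit cube by finitely many rational balls of diameter at most $\rho/2$. The definition of $a^\pm$ shows that (5.1) holds for all small $h$. Apply Lemma 5.1 with $r=\sqrt\rho$, and let first $h\to0$ and then $\delta\to0$. This proves (c). The choice $c=a$ is allowed for every $\rho$, so letting $\rho\to0$ proves uniqueness. $\square$

By Lemma 2.2 an admissible scheme exists for every $F$ under consideration. Theorems 3.3 and 5.3 therefore prove exact controllability of (2.2) in both cases (H1) and (H2), from every Lipschitz initial state and in every time $T$.

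**5.3. Speeds of either sign.** Definition 2.1 remains meaningful for $H=aF$ when $a$ changes sign, because $H$ is still increasing in $a$.

**COROLLARY 5.4.** *Let $F$ satisfy* (2.1) *with $F_p$ bounded, for instance $F=\sqrt{1+|p|^2}$. For every periodic Lipschitz $y_0$, every periodic $g\in C^1$, and every $T>0$ there is a speed $a$ with $|a|\le|g-y_0|/T$ such that*

$$y_t=a(x)F(x,Dy),\qquad y(\cdot,0)=y_0$$

*has a unique viscosity solution, and this solution satisfies $y(\cdot,T)=g$.*

*Proof.* Let $(a_1,y_1)$ be the control and state given by Theorem 5.3 in case (H1). Let $(a_2,y_2)$ be those for the data $-y_0$, $-g$, and $F(x,-p)$. Put $\Omega_1=\{g>y_0\}$ and $\Omega_2=\{g<y_0\}$. Outside $\Omega_i$ both envelopes of $a_i$ vanish and $y_i$ is constant in time. Define

$$a=a_1-a_2,\qquad y=y_1-y_2-y_0.$$

Then $y(\cdot,0)=y_0$ and $y(\cdot,T)=g$. Since $y=y_1$ on $\Omega_1$ and $y=-y_2$ on $\Omega_2$, the equation holds on these open sets. At any other point $x$ we have $a^*(x)=a_*(x)=0$ and $y(x,\cdot)$ is constant, so both viscosity inequalities hold there as well.

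Let $w$ be another solution, and let $g(x_0)=y_0(x_0)$. Both envelopes of $a$ are bounded in modulus by $C|x-x_0|$, and $F\le C(1+|p|)$. For large $A$ and all $\epsilon>0$, the functions

$$y_0(x_0)\pm Le^{At}\sqrt{|x-x_0|^2+\epsilon^2}$$

therefore satisfy the supersolution and subsolution inequalities strictly. Using them as test functions and letting $\epsilon\to0$ gives $w(x_0,\cdot)=y_0(x_0)$.

The function equal to $w$ on $\Omega_1$ and to $y_0$ elsewhere is thus continuous. By the argument just used for $y$, it is a viscosity solution for $a_1$, and so it equals $y_1$. In the same way $w=-y_2$ on $\Omega_2$. Hence $w=y$. $\square$

**5.4. Two examples.** In both examples the equation is (1.1) with $d=1$, $y_0=0$, and $T=1$.

*Example* 5.5 (a misfit of order $h$ is not enough). Let $y_T=1$, $\alpha=0$, $\beta=1$, and let $1/h$ be even. Use the first scheme in (2.3), with $a_h=1$ at even nodes and $a_h=1/2$ at odd nodes. Then $Y^n=t_n$ at even nodes and $Y^n=t_n-hs_n$ at odd nodes, where

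$$s_0=0,\qquad s_{n+1}=s_n+\frac\tau h\Big(\frac32-\sqrt{1+s_n^2}\Big).$$

Indeed, for $\tau\le h/2$ this recursion is monotone and preserves $[0,\sqrt5/2]$. Thus $|Y^N-y_T|\le\sqrt5\,h/2$. However, no subsequence of $(a_h)$ converges in $L^1$. The weak limit is $3/4$, and it produces the final state $3/4$.

*Example* 5.6 ($C^1$ cannot be replaced by Lipschitz). Let $y_T(x)=2-\operatorname{dist}(x,\mathbb Z)$. Suppose that a bounded speed $a$ with $\inf a>0$ has a unique viscosity solution $y$, and that $y(\cdot,1)=y_T$.

Choose Lipschitz functions $c_k\uparrow a_*$ with $c_k\ge\inf a$, and put $A=\sup a_*$. By the comparison principle for continuous speeds, the corresponding solutions satisfy

$$c_kt\le y_k\le At,\qquad c_k\sqrt{1+(\partial_xy_k)^2}=\partial_ty_k\le A\quad\text{a.e.}$$

They increase to a Lipschitz viscosity solution for $a$, which must be $y$. The first pair of inequalities forces $A=\max y_T=2$. Hence $c_k>3/2$ on a fixed interval for all large $k$. On that interval $|y_T'|\le\sqrt7/3<1$, which is false.

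## 6. Conclusion

For the convex periodic equations (1.3), with Lipschitz initial data and $C^1$ targets, the fully resolved discrete control problem needs no regularization once the bounds satisfy (2.6). Its minimum is zero, and its minimizers satisfy a cone estimate uniformly in the mesh. That estimate gives strong compactness of the controls, uniqueness for the limiting state equation, and an error bound. Exact controllability of the differential equation follows.

We do not claim that the control is unique or continuous, that the exponent $1/3$ is optimal, or that a descent method always finds a global minimizer. Condition (4.1) can, however, be checked for the output of any method, and Theorem 5.2 then applies to that output. The argument uses convexity throughout, and nonconvex etch rates are not covered.
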